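# Kernel Mean Matching under Covariate Shift: A Proof with One Scalar Martingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean matching (KMM) estimates a test mean from labelled data whose covariates follow a different distribution. Yu & Szepesvári (2012) bounded its error when the regression function can only be approximated by the kernel. We give a simpler proof of their theorem. The estimate is dominated by a single random variable, to which the scalar Azuma–Hoeffding inequality applies directly, so no vector-valued concentration inequality is needed. The assumptions are unchanged, the constants are slightly better, and their two companion bounds for KMM follow from the same inequality.

## 1. Introduction

Labelled data often come from one population while conclusions are wanted about another. Under *covariate shift* (Shimodaira, 2000), the two populations differ only in the distribution of the inputs, and the bias can be removed by reweighting the training points. Kernel mean matching (Huang et al., 2007; Gretton et al., 2009) chooses the weights so that the two samples have nearly the same mean in a reproducing kernel Hilbert space (RKHS).

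Yu & Szepesvári (2012) analyzed the resulting estimate of the expected test output without assuming that the regression function lies in the RKHS. Their main result, Theorem 2 in their paper and in this one, gives the rate $\mathcal O\big(n_{\rm tr}^{-\frac{\theta}{2(\theta+2)}}+n_{\rm te}^{-\frac{\theta}{2(\theta+2)}}\big)$, where $\theta$ describes how well the RKHS approximates that function. Their proof splits the error into four terms. It controls these by three applications of Hoeffding's inequality and one of the Banach-space martingale inequality of Pinelis (1994).

We know of no other proof of this theorem. Lam et al. (2020) obtain a faster rate for a different estimator, which combines KMM with regression. Zaytsev et al. (2026) treat dependent samples when the regression function is in the RKHS, and keep both the term-by-term analysis and Pinelis's inequality.

In this paper we bound the estimate from above by one random variable. Its mean is bounded by a variance calculation, and its deviation by the scalar Azuma–Hoeffding inequality. This gives an oracle inequality, from which all three KMM theorems of Yu & Szepesvári follow by substitution. We do not improve their rates. Section 4.3 compares the two proofs and credits the ideas we borrow.

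## 2. Preliminaries

This section fixes the setting and records the two textbook facts that we use.

### 2.1. Problem Setup

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n_{\rm tr}$, from $\mathrm P_{\rm tr}$ and, independently, i.i.d. covariates $X'_j$, $j\le n_{\rm te}$, from $\mathrm P_{\rm te}$. Both measures live on $\mathcal X\times\mathcal Y$, and their marginals are denoted by the same symbols. The target is $\nu:=\mathbb EY^{\rm te}$. The assumptions are those of Yu & Szepesvári (2012).

**Assumption 1 (Covariate shift)** $\mathrm P_{\rm tr}(\mathrm dy|x)=\mathrm P_{\rm te}(\mathrm dy|x)$.

**Assumption 2 (Continuity)** *The density $\beta:=\mathrm{dP}_{\rm te}/\mathrm{dP}_{\rm tr}$ of the covariate distributions exists, and $0\le\beta\le B<\infty$.*

**Assumption 3 (Compactness)** *$\mathcal X$ is compact and metrizable, $\mathcal Y\subseteq[0,1]$, and $k$ is a continuous kernel on $\mathcal X$ with $\|k\|_\infty\le C^2$, where $0<C<\infty$.*

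Let $\mathcal H$ be the RKHS of $k$ and $\Phi$ its canonical feature map. Thus $\|\Phi(x)\|_{\mathcal H}\le C$, and $h(x)=\langle h,\Phi(x)\rangle$ for $h\in\mathcal H$. The regression function $m(x):=\mathbb E[Y|X=x]$ takes values in $[0,1]$, and $\nu=\int\beta m\,\mathrm{dP}_{\rm tr}$. We write $\|\cdot\|_p$ for the norm of $\mathscr L^p_{\mathrm P_{\rm tr}}$ when $p=1,2$, and $\|\cdot\|_\infty$ for the supremum norm. Throughout, $\delta\in(0,1)$ and

$$\sigma:=\sqrt{\frac{B^2}{n_{\rm tr}}+\frac1{n_{\rm te}}}.$$

### 2.2. The KMM Estimator

For $b\in[0,B]^{n_{\rm tr}}$, put

$$\mu(b):=\frac1{n_{\rm tr}}\sum_i b_i\Phi(X_i),\qquad \mu':=\frac1{n_{\rm te}}\sum_j\Phi(X'_j).$$

The KMM weights and estimate are

$$\hat\beta\in\operatorname*{arg\,min}_{b\in[0,B]^{n_{\rm tr}}}\|\mu(b)-\mu'\|_{\mathcal H},\qquad \hat\nu:=\frac1{n_{\rm tr}}\sum_i\hat\beta_iY_i .$$

As in the original analysis, $\hat\beta$ is a measurable function of the covariates alone.

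The true weights $\beta_i:=\beta(X_i)$ are feasible. Write $\mu(\beta)$ for their image and $L:=\|\mu(\beta)-\mu'\|_{\mathcal H}$ for their discrepancy. The point $\mu(\hat\beta)$ is the projection of $\mu'$ onto a compact convex set that contains $\mu(\beta)$. Projections do not increase distances, so

$$\|\mu(\hat\beta)-\mu(\beta)\|_{\mathcal H}\le L. \tag{1}$$

### 2.3. A Scalar Tail Bound

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in the following form (McDiarmid, 1989; Cesa-Bianchi & Lugosi, 2006, Lemma A.7). Let $M_0,\dots,M_N$ be a real martingale. Suppose that, given the past, its $l$-th increment lies in an interval of length $c_l$. The interval may depend on the past, but $c_l$ may not. Then, with $|c|$ the Euclidean norm of $(c_l)$,

$$\Pr\big(M_N-M_0>t|c|\big)\le e^{-2t^2}\qquad(t>0). \tag{2}$$

## 3. Motivation

One would like to apply (2) to $\hat\nu$ itself. The obstacle is that the weights solve a possibly ill-conditioned quadratic program, so moving one covariate may change all of them.

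The weights play two roles, however. They multiply the label noise $Y_i-m(X_i)$, and there their instability is harmless, because they are fixed before any label is revealed. They also multiply $m(X_i)$, and there we can remove them by maximizing over each weight separately. The next section carries this out.

## 4. Theoretical Analysis

Assumptions 1–3 are in force throughout. Fix $h\in\mathcal H$ and set $K:=C\|h\|_{\mathcal H}$, so that $|h|\le K$.

### 4.1. The population version

Define the envelope

$$\varphi(x):=\max_{0\le b\le B}\big\{\,b\,m(x)+(\beta(x)-b)\,h(x)\big\}. \tag{3}$$

The expression in braces equals $\beta m+(b-\beta)(m-h)$. Since $b=\beta(x)$ is allowed and $|b-\beta|\le B$, we have

$$\beta m\le\varphi\le\beta m+B|m-h|,\qquad 0\le\varphi\le B(1+K). \tag{4}$$

To see the purpose of $\varphi$, suppose that a weight function $b:\mathcal X\to[0,B]$ matches the population kernel means exactly. Then $\int(\beta-b)h\,\mathrm{dP}_{\rm tr}=0$, and therefore

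$$\int bm\,\mathrm{dP}_{\rm tr}\le\int\varphi\,\mathrm{dP}_{\rm tr}\le\nu+B\|m-h\|_1 .$$

With finite samples the match is inexact, and (1) tells us what this costs.

### 4.2. The empirical version

Take $b=\hat\beta_i$ in (3) at the point $X_i$, and average over $i$. The terms containing $h$ contribute $\langle h,\mu(\hat\beta)-\mu(\beta)\rangle$, which is at most $\|h\|_{\mathcal H}L$ by (1). Hence

$$\hat\nu\ \le\ Z:=\underbrace{\frac1{n_{\rm tr}}\sum_i\varphi(X_i)+\|h\|_{\mathcal H}L}_{=:F}\ +\ \frac1{n_{\rm tr}}\sum_i\hat\beta_i\big(Y_i-m(X_i)\big). \tag{5}$$

Given all covariates, the terms of the last sum are independent and centered. Thus $F$ is the conditional mean of $Z$, and it does not involve $\hat\beta$.

*The mean of $Z$.* The vectors $\mu(\beta)$ and $\mu'$ are independent averages of i.i.d. terms, of norm at most $BC$ and $C$ respectively. Both have mean $\int\Phi\,\mathrm{dP}_{\rm te}$. Adding variances gives $\mathbb EL^2\le C^2\sigma^2$, so by (4),

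$$\mathbb EZ\le\nu+B\|m-h\|_1+K\sigma. \tag{6}$$

*The increments of $Z$.* Reveal the covariates one at a time, then the labels, and consider the martingale of conditional means of $Z$.

- Changing one $X_i$ moves $\varphi(X_i)$ by at most $B(1+K)$ and $L$ by at most $2BC/n_{\rm tr}$. It therefore moves $F$ by at most $B(1+3K)/n_{\rm tr}$.
- Changing one $X'_j$ moves $F$ by at most $2K/n_{\rm te}$.
- Revealing $Y_i$ adds $\hat\beta_i(Y_i-m(X_i))/n_{\rm tr}$, which lies in a known interval of length $B/n_{\rm tr}$.

The covariates are independent, so the first two bounds survive averaging over those not yet revealed. All three are thus admissible lengths $c_l$ in (2). Separating the parts with and without $K$, the triangle inequality gives

$$|c|\le B\sqrt{2/n_{\rm tr}}+3K\sigma. \tag{7}$$

These estimates yield the oracle inequality.

**Proposition 1** *Let $D:=2C\sigma\sqrt{2\log(4/\delta)}$. With probability at least $1-\delta$,*

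$$|\hat\nu-\nu|\le B\sqrt{\frac1{n_{\rm tr}}\log\frac2\delta}+\inf_{h\in\mathcal H}\big\{B\|m-h\|_1+D\|h\|_{\mathcal H}\big\}.$$

*Proof:* Let $t:=\sqrt{\frac12\log\frac2\delta}$. By (2) and (5)–(7), with probability at least $1-\delta/2$,

$$\hat\nu-\nu\le Bt\sqrt{2/n_{\rm tr}}+B\|m-h\|_1+(1+3t)K\sigma .$$

The last term is at most $D\|h\|_{\mathcal H}$, because $(1+3t)^2\le4+12t^2\le8\log\frac4\delta$.

For the other tail, negate $Y_i$, $m$ and $h$. The weights are unchanged, and the only difference is that $\varphi$ now lies in $[-B,BK]$, an interval of the same length.

This proves the bound for each fixed $h$. The bound is deterministic and distribution functions are right-continuous, so we may pass to the infimum. ∎

We now recover Theorems 1–3 of Yu & Szepesvári (2012), with their numbering and constants. The first concerns a regression function in the RKHS.

**Theorem 1** *If $m\in\mathcal H$, then with probability at least $1-\delta$,*

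$$|\hat\nu-\nu|\le\big(1+2C\|m\|_{\mathcal H}\big)\,\sigma\sqrt{2\log(6/\delta)} .$$

*Proof:* Take $h=m$ in Proposition 1 and use $B/\sqrt{n_{\rm tr}}\le\sigma$. ∎

The second is the main theorem.

**Theorem 2** *Let $\theta>0$ and $C_2\ge0$. Suppose that $\inf_{\|g\|_{\mathcal H}\le R}\|m-g\|_2\le C_2R^{-\theta/2}$ for all $R>0$. Then with probability at least $1-\delta$,*

$$|\hat\nu-\nu|\le B\sqrt{\frac9{2n_{\rm tr}}\log\frac8\delta}+C_\theta\,(BC_2)^{\frac2{\theta+2}}D_2^{\frac\theta{\theta+2}},$$

*where*

$$D_2:=2C\sigma\sqrt{2\log\frac8\delta}+BC\sqrt{\frac1{2n_{\rm tr}}\log\frac8\delta},\qquad C_\theta:=\Big(1+\frac2\theta\Big)\Big(\frac\theta2\Big)^{\frac2{\theta+2}}.$$

*Proof:* Since $\|\cdot\|_1\le\|\cdot\|_2$, the infimum in Proposition 1 is at most

$$\inf_{R>0}\big\{BC_2R^{-\theta/2}+DR\big\}=C_\theta\,(BC_2)^{\frac2{\theta+2}}D^{\frac\theta{\theta+2}} .$$

For the equality, take $R=\big(\frac{\theta BC_2}{2D}\big)^{\frac2{\theta+2}}$, or let $R\to0$ if $C_2=0$. Finally, $D\le D_2$ and $\log\frac2\delta\le\frac92\log\frac8\delta$. ∎

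The proof gives a little more than the statement: $D$ can replace $D_2$, and the first term can be divided by $3/\sqrt2$. The last theorem covers logarithmic approximation rates.

**Theorem 3** *Let $s,C_\infty>0$. Suppose that $\inf_{\|g\|_{\mathcal H}\le R}\|m-g\|_\infty\le C_\infty(\log R)^{-s}$ for all $R>1$. Let the samples be large enough that $D_\infty:=2C\sigma\sqrt{2\log(6/\delta)}<sBC_\infty$. Then with probability at least $1-\delta$,*

$$|\hat\nu-\nu|\le\Big(1+\frac1s\Big)^sBC_\infty\Big(\log\frac{sBC_\infty}{D_\infty}\Big)^{-s}+B\sqrt{\frac2{n_{\rm tr}}\log\frac6\delta}+(sBC_\infty)^{\frac s{s+1}}D_\infty^{\frac1{s+1}} .$$

*Proof:* The infimum in Proposition 1 is at most $BC_\infty(\log R)^{-s}+D_\infty R$ for every $R>1$. Take $R=(sBC_\infty/D_\infty)^{\frac s{s+1}}$. ∎

### 4.3. Discussion

We keep four ideas from Yu & Szepesvári (2012): approximating $m$ by some $h\in\mathcal H$, comparing $\hat\beta$ with the feasible true weights, conditioning on the covariates to handle the noise, and optimizing over $R$. The simplification is in what lies between these steps.

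1. *Four tail bounds become one.* The original proof has separate events for the label noise, the average of $\beta m$, the average of $|m-h|$ and the discrepancy $L$. Here the envelope replaces the two averages, and one martingale handles everything. The only union bound is over the sign of the error.

2. *No vector-valued tail bound is used.* Pinelis's inequality is replaced by the variance calculation in (6). The only concentration result we cite is the martingale form of the scalar inequality that the original proof already uses three times.

3. *The stated constants follow directly.* Pinelis's theorem concerns centered summands, and $\Phi(X')-\mathbb E\Phi(X')$ can have norm close to $2C$. Deriving the constant in inequality (10) of the original paper from it therefore needs some further argument. Our proof does not pass through that inequality.

Yu & Szepesvári point out that McDiarmid's inequality can also bound $L$, as in Gretton et al. (2009), and our increment bounds for $L$ are the ones used in that argument. That substitution alone leaves all four tail bounds in place. It also raises their bound on $L$ from $C\sigma\sqrt{2\log(8/\delta)}$ to $C\sigma\big(1+\sqrt{2\log(4/\delta)}\big)$, so it does not give Theorem 2 as stated. We can afford the additive term because (1) saves a factor of two over the triangle inequality that they use.

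The individual devices are classical. Inequality (1) is the basic property of projections onto convex sets, and the martingale is the usual one from the method of bounded differences (McDiarmid, 1989). The envelope (3) is an instance of weak Lagrangian duality, with $h$ as the multiplier. RKHS functions play this role in the distributionally robust optimization of Zhu et al. (2021), and duality for balancing weights is studied by Bruns-Smith & Feller (2022). Our contribution is to combine these devices in the majorant (5).

## 5. Conclusion

The KMM estimate is dominated by a random variable whose mean and martingale increments can be bounded in a few lines. One scalar tail bound then gives the main theorem of Yu & Szepesvári (2012) at full strength, together with its two companions. Their question of whether the rate in Theorem 2 is optimal is not addressed by this argument.
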